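\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}

\title{Binary Protocols of Every Order for Strongly Convex Time-Varying Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how accurately a network can solve time-varying (TV) distributed optimization (TVDO) when neighbors exchange no messages and only sense, every $h$ time units, the signs of their relative states. The costs are convex and smooth with a strongly convex sum. Local TV constraints, if present, satisfy boundedness and uniform linear independence conditions. Sensing is reciprocal, and the undirected graph may switch at every sample if it is uniformly jointly connected. When the $r$th derivative of the primal-dual solution is bounded by $M$, a synchronous protocol without Hessians, time derivatives or agent identifiers brings the error at the sampling instants below $r!M(ph)^r$ in finite time. Conversely, on every such network, every protocol of this sensing model has worst-case error at least $r!M(ch)^r$. The constants $p$ and $c$ do not depend on $r$, $M$ or $h$. Hence the first-order chattering of sampled signum dynamics can be removed, and the optimal error for analytic solutions is $\exp(-\Theta(h^{-1/2}))$. For average tracking on a fixed graph with a bridge, the constant is also found: the minimax error is $M\big((1+o(1))rh/(\pi\ln2)\big)^r$ as $r\to\infty$.
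\end{abstract}
\begin{IEEEkeywords}
Time-varying distributed optimization, binary sensing, switching networks, chattering, minimax tracking error.
\end{IEEEkeywords}

\section{Introduction}

In time-varying distributed optimization (TVDO), a group of agents follows the moving minimizer of the sum of their private costs. Such problems arise in power systems, robotics and learning from data streams \cite{Simonetto2020}. Continuous-time algorithms with signum coupling can follow the minimizer without steady-state error \cite{Chen2012,Rahili2017}. In particular, Shi, Wen and Yu \cite{Shi} extended the zero-gradient-sum (ZGS) method of \cite{Lu2012} and obtained exact tracking in finite time, although each agent only senses on which side of it each neighbor lies.

Exactness is lost once the signs are sampled. With period $h$, the Euler scheme chatters with an amplitude of order $h$, however smooth the problem is. The authors of \cite{Shi} observe chattering in their simulations. They leave open the discretized algorithm, general TV constraints and switching networks. Behind these questions lies a basic one: what accuracy does binary relative information permit at a finite sampling rate?

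The high-order methods known to us rely on real-valued information. Decentralized prediction-correction is developed in \cite{Simonetto2017}, and centralized extrapolation methods reach every order in $h$ \cite{Bastianello2023,Kamijima2025}. High-order sliding modes solve average tracking on fixed graphs, but they feed back fractional powers of the relative states \cite{EDCHO,Aldana2026}. Linear filters track bandlimited averages with arbitrarily small error by exchanging real numbers \cite{Kia2019}. On the other side, sampled one-bit methods have been analyzed for static averaging \cite{Li2011}, static optimization \cite{Zhang2019} and resource allocation \cite{Doost2026}. We are not aware of a TVDO protocol, even on a fixed graph, that uses only signs of relative states and has a proved order higher than one.

Three issues stand in the way. A sign says nothing about the size of an error, while ordinary extrapolation of order $r$ amplifies errors by $2^r-1$. If links are unlabeled and may last for one sample, a long message cannot simply be sent bit by bit. Finally, a small gain cannot recover from a large error, and the agents must change the gain simultaneously to preserve the ZGS property. This paper resolves these issues. The contributions are as follows.
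\begin{enumerate}
\item For smooth TVDO with a strongly convex total cost and regular local constraints, we give a binary protocol with error $r!M(ph)^r$, where $M$ bounds the $r$th derivative of the primal-dual solution (Theorem \ref{thm-up}). It works on all uniformly jointly connected undirected networks, with a common clock and known problem constants. From its neighbors an agent needs only the sum of signs already used in \cite{Shi}. The protocol also recovers from separated kinks of the solution, such as active-set changes (Proposition \ref{prop-kink}).
\item No binary protocol has worst-case error below $r!M(ch)^r$ (Theorem \ref{thm-low}). Thus both the power $h^r$ and the factor $r!$ are optimal. This also determines the best accuracy for analytic and Gevrey solutions, up to a constant in the exponent (Corollary \ref{cor-gevrey}).
\item For average tracking on a fixed graph with a bridge, the asymptotic constant is determined exactly, and it does not depend on the graph (Theorem \ref{thm-sharp}).
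\end{enumerate}

Several tools are borrowed. One-bit quantization of arbitrary order for a single signal is due to Daubechies and DeVore \cite{DD2003}. The sparse filter with quadratically spaced taps is G\"unt\"urk's \cite{Gunturk2003}; see also \cite{DGK2011}. Our local correction is a generalized forward-backward step \cite{Raguet2013,Davis2017}, and the gain follows the zooming principle of \cite{Brockett2000}. Invariants that bound the load of every set of nodes appear in load balancing \cite{AKK2008}. The lower bound is an entropy argument in the tradition of \cite{KT1959,Nair2007}. Theorem \ref{thm-sharp} uses redundant bisection \cite{DDGV2006} and predictive coding \cite{Zamir2008}.

The paper is arranged as follows. Section \ref{sec-pre} gives the sensing model and the filter. Section \ref{sec-main} states the problem, the protocol and the results. Section \ref{sec-ex} treats examples, and Section \ref{sec-con} concludes. All proofs are in the Appendix.

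\section{Preliminaries}\label{sec-pre}
\subsection{Notation and Network Representation}
Let $\langle N\rangle=\{1,\dots,N\}$ with $N\ge2$. For $x\in\mathbb R^n$, $\|x\|$ is the Euclidean norm. For a stack $\bm u=[u_i]_{i\in\langle N\rangle}$, write $\bar u=\frac1N\sum_iu_i$, $\langle\bm u,\bm v\rangle=\frac1N\sum_iu_i^Tv_i$ and $\|\bm u\|^2=\langle\bm u,\bm u\rangle$. A vector of $\mathbb R^n$ is identified with the stack of its $N$ copies, which has the same norm. The projection onto a closed convex set $X$ is $\Pi_X$, and $\mathrm{sat}_\rho$ is the projection onto the ball of radius $\rho$ about the origin.

A function is $L$-smooth if its gradient is $L$-Lipschitz. For an integer $r\ge1$, a curve is \emph{$(r,M)$-smooth} on an interval if its $(r-1)$th derivative exists and is $M$-Lipschitz there.

The sampling instants are $t_k=kh$. At $t_k$ the agents form an undirected graph $\mathcal G_k$, in which agent $i$ has the neighbor set $\mathcal N_i^k$.
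\begin{ass}\label{ass-G}
All degrees are at most $\Delta$, and the union of any $B$ consecutive graphs is connected.
\end{ass}

\subsection{Binary Protocols}
Agent $i$ has the state $x_i^k\in\mathbb R^n$ at $t_k$. For each $j\in\mathcal N_i^k$, it senses a vector
\[
s_{ij}^k=-s_{ji}^k\in[-1,1]^n .
\]
An entry of $s_{ij}^k$ equals the sign of the same entry of $x_i^k-x_j^k$ whenever the latter exceeds $\nu$ in absolute value. Otherwise it is arbitrary. Here $\nu\ge0$ is the sensor resolution, so for $\nu=0$ only ties are ambiguous. Put $\phi_i^k=\sum_{j\in\mathcal N_i^k}s_{ij}^k$.

\begin{definition}
A \emph{binary protocol} is a deterministic rule by which each agent $i$ chooses $x_i^k$ from $k$, its own data and the readings $s_{ij}^l$, $l<k$. Its \emph{ultimate error} with respect to a trajectory $x^*$ is $\limsup_{k\to\infty}\max_i\|x_i^k-x^*(t_k)\|$.
\end{definition}
Guarantees must hold for all admissible readings. Local arithmetic is exact.

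\subsection{An Extrapolation Filter}
For an integer $p\ge10$, let $m=p(r-1)^2$ and
\begin{equation}\label{eq-d}
d_j=\prod_{0\le l<r,\ l\ne j}\frac{1+pl^2}{p(l^2-j^2)},\qquad 0\le j<r .
\end{equation}
These are the Lagrange weights that predict the value at $t_{k+1}$ from the values at $t_{k-pj^2}$. In particular, $\sum_jd_j=1$. Put $d_0'=d_0-1$ and $d_j'=d_j$ for $j\ge1$. The following is a form of the construction in \cite{Gunturk2003}. It shows that the predictor is close to a plain hold, uniformly in $r$.
\begin{lem}\label{lem-filter}
It holds that $\sum_j|d_j'|\le8/p$. If a curve $y$ is $(r,M)$-smooth on $[t_{k-m},t_{k+1}]$, then
\[
\Big\|y(t_{k+1})-\sum_jd_j\,y(t_{k-pj^2})\Big\|\le\frac2p\,r!M(ph)^r .
\]
\end{lem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\section{Problem statement and methodology}\label{sec-main}
We first construct a protocol of arbitrary order. We then prove lower bounds, find the exact constant for average tracking, and treat resource allocation. Comparisons with earlier work are given in remarks.

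\subsection{Binary Tracking of Arbitrary Order}
Consider the problem
\begin{equation}\label{eq-P}
\min_{x\in\mathbb R^n}\ \sum_{i=1}^Nf_i(x,t)\quad\text{s.t.}\quad x\in X_i(t),\ \forall i\in\langle N\rangle ,
\end{equation}
where $f_i$ and $X_i$ are private to agent $i$. Its solution is denoted by $x^*(t)$.
\begin{ass}\label{ass-f}
Each $f_i(\cdot,t)$ is convex and $L$-smooth, and $\frac1N\sum_if_i(\cdot,t)$ is $\mu$-strongly convex.
\end{ass}
\begin{ass}\label{ass-X}
Either all $X_i(t)=\mathbb R^n$, or the following conditions hold.
\begin{enumerate}
\item Each $X_i(t)$ is given by a fixed finite list of inequalities $g_{il}(x,t)\le0$, with $g_{il}(\cdot,t)$ convex and $L$-smooth, and \eqref{eq-P} is feasible.
\item The point $x^*(t)$ and the gradients of all $f_i$ and $g_{il}$ at it are bounded in $t$.
\item There is $\mu_0>0$ such that, for every $t$, the matrix $J(t)$ whose columns are the $\nabla g_{il}(x^*(t),t)$ with $g_{il}(x^*(t),t)\ge-\mu_0$ satisfies $\|J(t)\lambda\|\ge\mu_0\|\lambda\|$ for all $\lambda$.
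\end{enumerate}
\end{ass}

The Lagrange multipliers $\lambda_{il}^*(t)$ are then unique and bounded. Strict complementarity is not required. We encode the primal-dual solution as
\begin{equation}\label{eq-ustar}
u_i^*(t)=x^*-\frac1L\Big(\nabla f_i(x^*,t)+\sum_l\lambda_{il}^*\nabla g_{il}(x^*,t)\Big),\qquad x^*=x^*(t).
\end{equation}
The optimality conditions give $\bar u^*(t)=x^*(t)$. Regularity in time will be imposed on $\bm u^*$ only.

Let $\mathcal U=\mathbb R^n$ in the unconstrained case. Otherwise, let $\mathcal U$ be a known closed ball that contains all $u_i^*(t)$. Define the local residual
\[
R_i(u,x,t)=\Pi_{X_i(t)}\big(2x-u-\tfrac1L\nabla f_i(x,t)\big)-x+\Pi_{\mathcal U}(u)-u ,
\]
and put $\bm R(\bm u,t)=[R_i(u_i,\bar u,t)]_i$. Without constraints, $R_i=x-u-\nabla f_i(x,t)/L$.
\begin{lem}\label{lem-R}
Let Assumptions \ref{ass-f} and \ref{ass-X} hold. Then $R_i$ is $2$-Lipschitz in $u$ and $3$-Lipschitz in $x$, and $R_i(u_i^*(t),x^*(t),t)=0$. There is $\sigma\in(0,1]$ such that
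\[
\langle\bm R(\bm u,t),\bm u-\bm u^*(t)\rangle\le-\sigma\|\bm u-\bm u^*(t)\|^2,\qquad\forall\bm u,t .
\]
It depends only on $N$, $\mathcal U$ and the constants in the assumptions. Without constraints, one can take $\sigma=\mu/(4L)$.
\end{lem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

The agents know $N,B,\Delta,L,\sigma$ and use the constants
\begin{equation}\label{eq-par}
\begin{gathered}
a=2(B\Delta+1),\quad K=B(1+2aN^3),\quad\theta=\frac1{16NK},\quad\Gamma=14aNK\Delta\sqrt n,\\
H=\frac{12\Gamma}\sigma,\quad\gamma=\frac\theta{6\sqrt NH},\quad p=\Big\lceil\frac{128}{\gamma\sigma}\Big\rceil .
\end{gathered}
\end{equation}
None of them depends on $r$, $M$ or $h$. Given an order $r$ and a target error $\varepsilon>0$, put $q=1-1/(4pr^2)$ and $\underline\delta=\varepsilon/(2H)$, and fix any $Z\ge4$.

The samples are grouped into frames of length $K$. The first $B$ samples of a frame are \emph{tracking slots}, and the others are \emph{voting slots}. Agent $i$ runs
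\begin{subequations}\label{eq-prot}
\begin{align}
x_i^k&=y_i^k+(\xi_i^k,0,\dots,0)^T,\\
c_i^k&=\mathrm{sat}_{\theta\delta_k}\big(\gamma R_i(u_i^k,x_i^k,t_k)\big),\\
u_i^{k+1}&=\textstyle\sum_{j=0}^{r-1}d_j\,[u_i+c_i]^{k-pj^2},\\
y_i^{k+1}&=\textstyle\sum_{j=0}^{r-1}d_j\,[y_i+c_i-\alpha\phi_i]^{k-pj^2},\\
\delta_{k+1}&=Z_k\max\{q\delta_k,\underline\delta\}.
\end{align}
\end{subequations}
Here $[\cdot]^l$ is evaluated at sample $l$ and is zero for $l<0$. The initial values are $u_i^0=y_i^0=0$ and $\delta_0=\underline\delta$. In tracking slots, $\alpha_k=\delta_k$ and $\xi_i^k=0$. In voting slots, $\alpha_k=0$. Agent $i$ \emph{saturates} at sample $k$ if $\gamma\|R_i(u_i^k,x_i^k,t_k)\|>\theta\delta_k$.

The variables $\xi_i^k$ and $Z_k$ implement a vote. Let $\delta$ be the gain at the start of the frame, and let $\beta=3aN\delta$.
\begin{itemize}
\item At the first voting slot, $\xi_i=2aN^2\beta$ if agent $i$ saturated during the previous frame, and $\xi_i=0$ otherwise.
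\item After each voting slot, the agent subtracts $\beta$ times the first entry of $\phi_i^k$ from $\xi_i$.
\item If $\xi_i>aN\beta$ after the last slot $k$ of the frame, the agent raises an \emph{alarm} and sets $Z_k=Z$. In all other cases $Z_k=1$.
\end{itemize}

The next lemma holds however the costs vary in time. It justifies writing $\delta_k$ without an agent index.
\begin{lem}\label{lem-sync}
Let Assumption \ref{ass-G} hold and let $\nu\le\underline\delta$. At the end of a frame, all agents raise an alarm if some agent saturated during the previous frame, and none does otherwise. Moreover, $\|x_i^k-\bar u^k\|\le\Gamma\delta_k$ for all $i$ and $k$.
\end{lem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\begin{thm}\label{thm-up}
Let Assumptions \ref{ass-G}--\ref{ass-X} hold, let $\bm u^*$ be $(r,M)$-smooth on $[0,\infty)$, and let $\varepsilon>0$ satisfy
\[
\varepsilon\ge\max\{r!M(ph)^r,\ p\nu\}.
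\]
Then protocol \eqref{eq-prot} achieves
\[
\max_i\|x_i^k-x^*(t_k)\|\le\varepsilon,\qquad\forall k\ge C\ln(2+U_0/\varepsilon),
\]
where $U_0=\max_{0\le k\le m+K}\|\bm u^*(t_k)\|$ and $C$ depends only on $p$, $r$ and $Z$.
\end{thm}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

Thus, for $\nu=0$ and fixed $r$, an error $O(h^r)$ is reached in time $O(h\ln(1/h))$. When the active set changes, $\bm u^*$ typically has a kink. The same protocol handles this without being told when it happens.
\begin{prop}\label{prop-kink}
Let Assumptions \ref{ass-G}--\ref{ass-X} hold, with $\nu=0$, $M>0$ and $\varepsilon=r!M(ph)^r$. Suppose that $\bm u^*$ is Lipschitz and is $(r,M)$-smooth between times $0=\tau_0<\tau_1<\cdots$ whose gaps are bounded away from zero. Then, as $h\to0$, the error is at most $\varepsilon$ except during a time $O(h\ln(1/h))$ after each $\tau_j$. For $j\ge1$, the error during this time is $O(h^{1-(r-1)\zeta})$, where $\zeta=1/\log_2(Z/2)$.
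\end{prop}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

\begin{remark}
The identity $\sum_i(y_i^k-u_i^k)=0$ plays the role of the ZGS manifold in \cite{Shi,Lu2012}, and it relies on reciprocal sensing. Unlike \cite{Shi}, the protocol uses neither Hessians nor $\partial\nabla f_i/\partial t$. It evaluates one gradient per sample, at the agent's current state. In \cite{Kamijima2025}, order $r$ is obtained from a correction that contracts by a factor below $1/(2^r-1)$ at each sample. By Lemma \ref{lem-filter}, a weak contraction that does not depend on $r$ is enough here, and signs can supply it.
\end{remark}

\begin{remark}
The constant $p=O(B^5\Delta^4N^{17/2}\sqrt n/\sigma^2)$ is polynomial but large. The values \eqref{eq-par} are chosen for a short proof and are not a practical tuning rule. The states satisfy the constraints up to the tracking error.
\end{remark}

\subsection{Limits of Binary Information}
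The lower bounds already hold for \emph{average tracking}, that is, for
\begin{equation}\label{eq-dat}
f_i(x,t)=\tfrac L2\|x-b_i(t)\|^2,\qquad X_i(t)=\mathbb R^n .
\end{equation}
In this case $\bm u^*=\bm b$ and $x^*=\bar b$. Fix $\nu=0$, $M>0$ and a sequence of graphs. Let $\mathsf E_r$ be the infimum, over all binary protocols, of the worst ultimate error for $(r,M)$-smooth $\bm b$. These protocols may use identifiers and the entire sequence of graphs.

Let $\kappa\ge1$ be such that some nonempty proper set of agents has at most $\kappa$ links to its complement at every sample. One can always take $\kappa=\Delta$. On a fixed graph, one can take the edge connectivity.
\begin{thm}\label{thm-low}
For all $r$, $M$ and $h$, it holds that $\mathsf E_r\ge r!M(ch)^r$ with $c=2^{-\kappa}/48$. Moreover,
\[
\liminf_{r\to\infty}\frac{(\mathsf E_r/M)^{1/r}}{rh}\ge\frac1{\kappa\pi\ln2}.
\]
\end{thm}
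\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

Since $p$ and $c$ do not depend on $r$, the order can be optimized.
\begin{corollary}\label{cor-gevrey}
Fix $A,\tau>0$ and $\chi\ge0$. Let $\nu=0$ and let Assumptions \ref{ass-G}--\ref{ass-X} hold with fixed constants. Consider the problems with $\|\bm u^{*(r)}(t)\|\le A(r!)^\chi\tau^{-r}$ for all $r\ge1$ and $t\ge0$. As $h\to0$, the minimax ultimate error of binary protocols on this class is
\[
A\exp\big(-\Theta\big((\tau/h)^{1/(\chi+1)}\big)\big).
\]
\end{corollary}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

\begin{remark}
For \eqref{eq-dat}, the factor $r!$ is due to binary sensing and not to delay. With real-valued messages on a fixed graph of diameter $D$, every agent knows $\bar b(t_l)$ for $l\le k-D-1$ when it chooses $x_i^k$. Equispaced extrapolation then has error at most $\binom{D+r}{r}Mh^r$. For analytic data ($\chi=1$), real messages therefore give $e^{-\Omega(1/h)}$, whereas signs give $e^{-\Theta(1/\sqrt h)}$.
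\end{remark}

\subsection{The Exact Constant for Average Tracking}
On a fixed graph, a second protocol removes the dependence on the network from the leading constant. It uses a rooted spanning tree that is known to the agents.
\begin{thm}\label{thm-sharp}
Consider \eqref{eq-dat} with $\nu=0$ on a fixed connected graph. Then
\[
\limsup_{r\to\infty}\frac{(\mathsf E_r/M)^{1/r}}{rh}\le\frac1{\pi\ln2}.
\]
If the graph has a bridge, and in particular if it is a tree, then
\[
\mathsf E_r=M\Big((1+o(1))\frac{rh}{\pi\ln2}\Big)^r,\qquad r\to\infty .
\]
\end{thm}
\begin{IEEEproof}
See Appendix F.
\end{IEEEproof}

\begin{remark}
Information must cross a bridge in both directions, but the two directions need not share the available samples. The same comparisons carry one word up each tree link and another word down it.
\end{remark}

\subsection{TV Resource Allocation}
Consider the second problem of \cite{Shi},
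\[
\min\sum_if_i(x_i,t)\quad\text{s.t.}\quad\sum_ix_i=\sum_ib_i(t),
\]
where $b_i$ is a local demand and each $f_i(\cdot,t)$ is $\mu$-strongly convex and $L$-smooth. Let $f_i^*$ be the convex conjugate of $f_i$. The dual costs $f_i^*(\lambda,t)-\lambda^Tb_i(t)$ are $1/\mu$-smooth and $1/L$-strongly convex. As in \cite{Shi}, the agents compare their prices $\lambda_i^k$ and choose $x_i^k=\nabla f_i^*(\lambda_i^k,t_k)$. Since $\nabla f_i^*$ is $1/\mu$-Lipschitz, Theorem \ref{thm-up} gives the following result.
\begin{corollary}\label{cor-ra}
Let Assumption \ref{ass-G} hold, and let $[\lambda^*-\mu(x_i^*-b_i)]_i$ be $(r,M)$-smooth, where $\lambda^*$ and $x_i^*$ are the optimal price and allocations. Apply \eqref{eq-prot} to the dual costs, with $\varepsilon$ as in Theorem \ref{thm-up}. Then $\max_i\|x_i^k-x_i^*(t_k)\|\le\varepsilon/\mu$ after finitely many samples.
\end{corollary}

\section{Analytical examples}\label{sec-ex}
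First, take two agents with $f_i=x^2/2$ on $\mathbb R$. With its auxiliary states at zero, the Euler scheme for the algorithm of \cite{Shi} gives $e^{k+1}=e^k-2\alpha h\,\mathrm{sgn}(e^k)$ for $e=x_1-x_2$. Unless $e^0$ is a multiple of $2\alpha h$, every step has length $2\alpha h$. The ultimate error is then at least $\alpha h/2$. The filter that gives order two in \eqref{eq-prot} has only the weights $d_0=1+1/p$ and $d_1=-1/p$.

Next, consider the two case studies of \cite{Shi}. The first is a regularized logistic regression whose data are analytic and periodic in time. By the analytic implicit function theorem, so is $\bm u^*$. Corollary \ref{cor-gevrey} with $\chi=1$ gives an error $e^{-\Omega(1/\sqrt h)}$. The second is a quadratic allocation problem with constant Hessians and sinusoidal data. Its solution is a trigonometric polynomial, so the case $\chi=0$ applies to its dual and gives $e^{-\Omega(1/h)}$. These are asymptotic guarantees; no simulation is reported here.

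\section{Conclusion}\label{sec-con}
For smooth strongly convex TVDO with regular constraints on jointly connected undirected networks, sampled signs of relative states support every order of accuracy. The minimax error is $r!M(\Theta(h))^r$, uniformly in the order. For average tracking on fixed graphs with a bridge, the asymptotic constant is exact. The best dependence on the network under switching, and the exact constant for graphs without bridges, remain open.

\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{lem-filter}}
We have $1\le d_0=\prod_{l=1}^{r-1}(1+1/(pl^2))\le e^{\pi^2/(6p)}<1.2$. For $j\ge1$,
\[
|d_j|\le\frac{d_0}{pj^2}\prod_{1\le l<r,\ l\ne j}\frac{l^2}{|l^2-j^2|}
=\frac{d_0}{pj^2}\cdot\frac{2((r-1)!)^2}{(r-1-j)!\,(r-1+j)!}\le\frac{2d_0}{pj^2}.
\]
Hence $\sum_{j\ge1}|d_j|\le4/p$. Since $\sum_jd_j=1$, also $|d_0'|\le4/p$. The Lagrange remainder is at most
\[
\frac{Mh^r}{r!}\prod_{j<r}(1+pj^2)=\frac{Mh^r}{r!}\,d_0\,p^{r-1}((r-1)!)^2\le\frac2p\,r!M(ph)^r .
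\]

\subsection*{B. Proof of Lemma \ref{lem-R}}
We omit $t$. The maps $\Pi_{X_i}$, $I-\Pi_{\mathcal U}$ and $I-\nabla f_i/L$ are nonexpansive, which gives the Lipschitz bounds. The vector $z_i^*=\frac1L\sum_l\lambda_{il}^*\nabla g_{il}(x^*)$ is normal to $X_i$ at $x^*$. Therefore $R_i(u_i^*,x^*)=\Pi_{X_i}(x^*+z_i^*)-x^*=0$.

Fix $\bm u$ and put $\bm v=\bm u-\bm u^*$ and $G_i=(\nabla f_i(\bar u)-\nabla f_i(x^*))/L$. Write $2\bar u-u_i-\nabla f_i(\bar u)/L=\pi_i+z_i$, where $\pi_i$ is the projection onto $X_i$ and $z_i$ is normal to $X_i$ at $\pi_i$. With $R_i^0=\pi_i-\bar u$,
\begin{equation}\label{eq-z}
\bm\pi-x^*=\bar v+\bm R^0,\qquad\bm z-\bm z^*=\bar v-\bm v-\bm G-\bm R^0 .
\end{equation}
Normal cones are monotone, so these two vectors have a nonnegative inner product. Also $\langle\bar v,\bar v-\bm v\rangle=0$. Cocoercivity gives $\|\bm G\|^2\le\langle\bar v,\bm G\rangle$, and strong convexity gives $\langle\bar v,\bm G\rangle\ge\frac\mu L\|\bar v\|^2$. It follows that
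\begin{equation}\label{eq-Q}
Q:=-\langle\bm R^0,\bm v\rangle\ge\|\bm R^0\|^2+\langle\bar v,\bm G\rangle+\langle\bm R^0,\bm G\rangle\ge\tfrac12\|\bm R^0\|^2+\tfrac\mu{2L}\|\bar v\|^2 .
\end{equation}

Without constraints, $\bm z=\bm z^*=0$ and $\bm R=\bm R^0$. Since $\|\bar v-\bm G\|\le\|\bar v\|$, equations \eqref{eq-z} and \eqref{eq-Q} give $\|\bm v\|^2\le(\|\bar v\|+\|\bm R^0\|)^2\le4LQ/\mu$.

Now consider the constrained case. Let $C$ denote constants independent of $t$ and $\bm u$. By \eqref{eq-z} and \eqref{eq-Q}, the quantities $\|\bm G\|$, $\|\pi_i-x^*\|$ and $\|\sum_i(z_i-z_i^*)\|$ are at most $C\sqrt Q$. Let $J'$ be the matrix $J$ with each $\nabla g_{il}$ evaluated at $\pi_i$. Then $\|J'-J\|\le C\sqrt Q$.

Hence there is a uniform $Q_0>0$ with the following property. If $Q\le Q_0$, then $\|J'-J\|\le\mu_0/2$, and every constraint active at $\pi_i$ corresponds to a column of $J$. In that case the active gradients at $\pi_i$ are independent and generate the normal cone. Thus $Lz_i=\sum_l\lambda_{il}\nabla g_{il}(\pi_i)$ for a vector $\lambda$ indexed by the columns of $J$, and
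\[
J'(\lambda-\lambda^*)=L\sum_i(z_i-z_i^*)-(J'-J)\lambda^* .
\]
This gives $\|\lambda-\lambda^*\|\le C\sqrt Q$, then $\|\bm z-\bm z^*\|\le C\sqrt Q$, and by \eqref{eq-z} also $\|\bm v\|\le C\sqrt Q$. We conclude that $Q\ge\min\{Q_0,\|\bm v\|^2/C^2\}$ for all $\bm u$.

Let $D_0$ be the diameter of $\mathcal U$. The remaining part of $\bm R$ contributes
\[
\langle\bm u-\Pi_{\mathcal U}\bm u,\bm v\rangle\ge\|\bm u-\Pi_{\mathcal U}\bm u\|^2\ge\big(\max\{0,\|\bm v\|-D_0\}\big)^2 .
\]
The claim follows from the bound on $Q$ if $\|\bm v\|\le2D_0$, and from the last inequality otherwise.

\subsection*{C. Proof of Lemma \ref{lem-sync}}
For $e\in\mathbb R^N$ with zero sum and $A>0$, write $e(S)=\sum_{i\in S}e_i$ and define
\[
\Psi_A(e)=\max_{S\subseteq\langle N\rangle}\big\{e(S)-A|S|(N-|S|)\big\}\ge0 .
\]
Taking singletons and their complements shows that $\Psi_A(e)=0$ implies $\|e\|_\infty\le A(N-1)$.

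\begin{lem}\label{lem-cut}
Let $\alpha>0$ and $T\ge B$. Let zero-sum vectors satisfy
\[
e_i^{k+1}=e_i^k-\alpha_k\sum_{j\in\mathcal N_i^k}s_{ij}^k+g_i^k,\qquad0\le k<T,
\]
along consecutive graphs of the network. Suppose that $|g_i^k|\le\alpha/(4NT)$, that $\alpha_k\in[\alpha/2,\alpha]$ for $k<B$, and that $\alpha_k=0$ for $k\ge B$. For $k<B$, suppose that $s_{ij}^k=-s_{ji}^k\in[-1,1]$ equals $1$ whenever $e_i^k-e_j^k>\alpha$. Then, for $A\ge a\alpha/2$,
\[
\Psi_A(e^T)\le\max\{0,\Psi_A(e^0)-\alpha/4\}.
\]
\end{lem}
\begin{IEEEproof}
Assume $\Psi_A(e^T)>0$ and let $S$ attain the maximum. It is nonempty and proper. For $i\in S$ and $j\notin S$, comparison with $S\setminus\{i\}$ and $S\cup\{j\}$ gives
\[
e_i^T\ge A(N-2|S|+1),\qquad e_j^T\le A(N-2|S|-1).
\]
Each entry moves by at most $B\Delta\alpha+\alpha/(4N)$ in total. Hence, for every $k$,
\[
e_i^k-e_j^k\ge2A-2B\Delta\alpha-\alpha/(2N)>\alpha .
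\]
Thus every link leaving $S$ at a time $k<B$ has $s_{ij}^k=1$. By Assumption \ref{ass-G}, there is at least one such link. Links inside $S$ cancel. Therefore $e^T(S)\le e^0(S)-\alpha/2+\alpha/4$.
\end{IEEEproof}

The choices \eqref{eq-par} and the definition of $q$ give
\begin{equation}\label{eq-facts}
p\ge\max\{384aN^2K,\,2H\},\quad\gamma\le\frac\sigma{25},\quad q^{2m}\ge\frac12,\quad1-q^K\le\frac1{aN^2}.
\end{equation}
As long as the gain is common, $\sum_i\phi_i^k=0$ implies $\bar y^k=\bar u^k$. Let $e^k\in\mathbb R^N$ be any one coordinate of $[y_i^k-\bar u^k]_i$. We show by induction that, at the first sample $k'$ of each frame,
\begin{itemize}
\item the gain has been common so far;
\item $\Psi_{a\delta}(e^{k'})=0$, where $\delta=\delta_{k'}$;
\item $\|e^l\|_\infty\le2aN\delta_l$ for $0\le l\le k'$.
\end{itemize}
This is clear for $k'=0$. Within the frame, $\delta/2\le\delta_k\le\delta$.

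\emph{Tracking.} In the chosen coordinate, $e^{k+1}=e^k-\alpha_k\phi^k+g^k$, with
\[
g^k=c^k-\bar c^k+\sum_jd_j'\,[e+c-\bar c-\alpha\phi]^{k-pj^2}.
\]
Suppose that $\|e^l\|_\infty\le2aN\delta_l$ for $l\le k$. For $l\ge k-m$ we have $\delta_l\le2\delta_k$, so each bracket is at most $2(2aN+2\theta+\Delta)\delta_k\le6aN\delta$. By Lemma \ref{lem-filter} and \eqref{eq-facts},
\[
\|g^k\|_\infty\le(2\theta+48aN/p)\delta\le\delta/(4NK).
\]
Adding the increments since $k'$ gives
\begin{equation}\label{eq-e}
\|e^{k+1}\|_\infty\le a(N-1)\delta+(B\Delta+1)\delta\le aN\delta .
\end{equation}
Since the next gain is at least $\delta/2$, these bounds propagate through the frame.

Put $A=aq^K\delta\ge a\delta/2$. Then $\Psi_A(e^{k'})\le(1-q^K)a\delta N^2/4\le\delta/4$. As $\nu\le\delta$, Lemma \ref{lem-cut} applies with $\alpha=\delta$ and $T=K$, and gives $\Psi_A(e^{k'+K})=0$. The next frame starts with a gain of at least $q^K\delta$, and $\Psi_A$ is nonincreasing in $A$. It remains to show that this gain is common.

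\emph{Voting.} If $\xi_i-\xi_j>\beta$, then by \eqref{eq-e} the first entry of $x_i-x_j$ exceeds $aN\delta\ge\nu$. The mean $\bar\xi$ is conserved. Hence Lemma \ref{lem-cut} applies to $\xi-\bar\xi$ on each block of $B$ voting slots, with $\alpha=\beta$ and $g=0$.

Initially $\Psi_{a\beta}(\xi-\bar\xi)\le aN^3\beta/2$, and there are $2aN^3$ blocks. So $|\xi_i-\bar\xi|<aN\beta$ at the end. We have $\bar\xi\ge2aN\beta$ if some agent saturated in the previous frame, and $\bar\xi=0$ otherwise. All agents therefore decide correctly, which completes the induction.

Finally, $|\xi_i^k|\le(2aN^2+K\Delta)\beta\le12aNK\Delta\delta_k$ and $\|y_i^k-\bar u^k\|\le2aN\sqrt n\,\delta_k$. Their sum is at most $\Gamma\delta_k$.

\subsection*{D. Proofs of Theorem \ref{thm-up} and Proposition \ref{prop-kink}}
Since $\varepsilon\ge p\nu\ge2H\nu$, Lemma \ref{lem-sync} applies. Set $\bm u^k=\bm u^*(t_k)=0$ for $k<0$, and define
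\[
\bm v^k=\bm u^k-\bm u^*(t_k),\qquad\bm w^k=\bm u^*(t_{k+1})-\sum_jd_j\bm u^*(t_{k-pj^2}),
\]
\[
W_k=\max_{l\le k}q^{2(k-l)}\|\bm v^l\|,\qquad V_k=\max\{H\delta_k,W_k\},\qquad\rho_k=\frac{V_k}{H\delta_k}\ge1 .
\]
Then
\begin{equation}\label{eq-err}
\|x_i^k-x^*(t_k)\|\le\Gamma\delta_k+\|\bm v^k\|\le2V_k .
\end{equation}
Call sample $k$ \emph{regular} if $\|\bm w^k\|\le4H\delta_k/p$. By Lemma \ref{lem-filter}, this holds if $k\ge m$ and $\bm u^*$ is $(r,M)$-smooth on $[t_{k-m},t_{k+1}]$.

\emph{Step 1: one sample.} The error obeys
\[
\bm v^{k+1}=\bm v^k+\bm c^k+\sum_jd_j'[\bm v+\bm c]^{k-pj^2}-\bm w^k .
\]
Since $q^{2m}\ge1/2$, each bracket has norm at most $2W_k+2\theta\delta_k\le3V_k$. Hence
\begin{equation}\label{eq-v}
\|\bm v^{k+1}\|\le\|\bm v^k+\bm c^k\|+24V_k/p+\|\bm w^k\| .
\end{equation}
We always have $\|\bm v^k+\bm c^k\|\le(1+\theta)V_k$. Thus every sample satisfies
\begin{equation}\label{eq-any}
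V_{k+1}\le ZV_k+\|\bm w^k\| .
\end{equation}

Suppose that no agent saturates at $k$. Lemma \ref{lem-R} gives $\|\bm R\|\le5\|\bm v\|$, and so
\[
\|\bm v+\gamma\bm R\|^2\le(1-2\gamma\sigma+25\gamma^2)\|\bm v\|^2\le(1-\gamma\sigma)\|\bm v\|^2 .
\]
By Lemma \ref{lem-sync}, $\|\bm c^k-\gamma\bm R(\bm u^k,t_k)\|\le3\gamma\Gamma\delta_k\le\gamma\sigma V_k/4$. Therefore
\[
\|\bm v^k+\bm c^k\|\le(1-\gamma\sigma/4)V_k\le(1-32/p)V_k .
\]

Let $\iota_k=1$ if some agent saturates at $k$, and $\iota_k=0$ otherwise. Note that $1-4/p\le q^2$ and $1+\theta+28/p\le2^{1/K}q^2$. For a regular sample, \eqref{eq-v} and $\delta_{k+1}\ge Z_kq\delta_k$ now give
\begin{equation}\label{eq-rho}
W_{k+1}\le2^{\iota_k/K}q^2V_k,\qquad\rho_{k+1}\le\max\{1,\ 2^{\iota_k/K}q\rho_k/Z_k\}.
\end{equation}

If $\rho_k=1$, then Lemma \ref{lem-R} and \eqref{eq-err} yield
\[
\|R_i(u_i^k,x_i^k,t_k)\|\le\big(2\sqrt NH+3(H+\Gamma)\big)\delta_k\le6\sqrt NH\delta_k=\theta\delta_k/\gamma .
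\]
So $\iota_k=0$, and the condition $\rho_k=1$ persists through regular samples.

\emph{Step 2: recovery.} Let $k_0$ start a frame, and consider the run of regular samples that begins at $k_0$. Put $\rho=\rho_{k_0}$. Suppose that $\rho_k>1$. Then $\rho_l>1$ for all $l\in[k_0,k]$. Let $I$ be the number of frames that contain a saturation in $[k_0,k]$. All but at most two of them have already caused an alarm. Hence \eqref{eq-rho} gives
\[
1<\rho_k\le\rho\,q^{k-k_0}\,2^IZ^{-\max\{0,I-2\}} .
\]
Since $Z\ge4$, it follows that
\[
k-k_0\le4pr^2\ln(4\rho),\qquad(Z/2)^{I-2}\le4\rho .
\]

Saturation requires $\rho_k>1$. So the second inequality also holds for the total number $I$ of frames with a saturation in the run. There are at most $I+1$ alarms, counting one inherited from the frame before $k_0$. Thus $\delta_k\le Z^{I+1}\delta_{k_0}$. While $\rho_k>1$, \eqref{eq-rho} also gives $V_k=W_k\le2^IV_{k_0}$. Using $2=(Z/2)^\zeta$ and $Z=(Z/2)^{1+\zeta}$, we obtain throughout the run
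\begin{equation}\label{eq-peak}
V_k\le Z^3(4\rho)^{1+\zeta}H\delta_{k_0}.
\end{equation}

The alarms stop at most $2K$ samples after $\rho_k$ reaches $1$. The gain then decreases at rate $q$ to $\underline\delta$. Both $\rho$ and $\delta_{k_0}/\underline\delta$ are at most $2V_{k_0}/\varepsilon$. Therefore, within the run,
\begin{equation}\label{eq-rec}
V_k=H\underline\delta=\varepsilon/2\quad\text{for}\quad k\ge k_0+C'\ln(2+V_{k_0}/\varepsilon),
\end{equation}
where $C'$ depends only on $p$, $r$ and $Z$.

\emph{Step 3: Theorem \ref{thm-up}.} Let $k_0\le m+K$ be the first frame start with $k_0\ge m$. All samples from $k_0$ on are regular. Before $k_0$ we have $\|\bm w^k\|\le3U_0$. By \eqref{eq-any}, $V_{k_0}\le Z^{m+K+1}(\varepsilon+U_0)$. The theorem follows from \eqref{eq-rec} and \eqref{eq-err}.

\emph{Step 4: Proposition \ref{prop-kink}.} Step 3 covers $\tau_0$. Suppose that $V_k=\varepsilon/2$ just before $\tau_j$. This breakpoint affects at most $m+2$ consecutive samples. At these, $\|\bm w^k\|=O(h)$, because $\bm u^*$ is Lipschitz and $\sum_jd_j=1$.

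At the next frame start $k_0$ after them, \eqref{eq-any} gives $V_{k_0}=O(h)$. Also $\delta_{k_0}=\Theta(h^r)$, so $\rho=O(h^{1-r})$. Then \eqref{eq-peak} gives the transient bound, and \eqref{eq-rec} gives recovery in time $O(h\ln(1/h))$. For small $h$ this precedes $\tau_{j+1}$. The result follows by induction on $j$.

\subsection*{E. Proofs of Theorem \ref{thm-low} and Corollary \ref{cor-gevrey}}
We use two standard facts. First, if $F$ is $2\pi$-periodic, continuous and piecewise $C^1$, then Parseval's identity and the Cauchy--Schwarz inequality bound its Fourier coefficients by
\begin{equation}\label{eq-wiener}
\sum_j|\hat F_j|\le\|F\|_\infty+2\|F'\|_\infty .
\end{equation}
Second, for $\Phi\ge0$ let $\mathrm{GM}(\Phi)=\exp(\frac1{2\pi}\int_{-\pi}^\pi\ln\Phi)$. The $l\times l$ Toeplitz matrix with symbol $\Phi$ has determinant at least $\mathrm{GM}(\Phi)^l$ \cite{GS1958}.

Let $\Phi\ge0$ be even and $C^1$ on $[-\pi,\pi]$, with $\Phi(\pm\pi)=0$ and $\mathrm{GM}(\Phi)>0$. For an integer $J\ge1$ and vectors $v_j$ in the unit ball of $\mathbb R^n$, put
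\[
\psi(t)=\frac1{2\pi}\int_{-\pi}^\pi\Phi(\omega)e^{\mathrm i\omega t}d\omega,\qquad b(t)=\sum_{j\in\mathbb Z}v_j\,\psi\Big(\frac t{Jh}-j\Big).
\]
Apply \eqref{eq-wiener} to $\omega^r\Phi(\omega)e^{\mathrm i\omega t}$ with $|t|\le1/2$. For all $r\ge0$ and all $t$, this gives
\begin{equation}\label{eq-der}
\|b^{(r)}(t)\|\le2(Jh)^{-r}\big(\|\omega^r\Phi\|_\infty+\|(\omega^r\Phi)'\|_\infty\big).
\end{equation}

Let $S$ be the smaller side of the cut that defines $\kappa$. Set $b_i=0$ on $S$ and $b_i=b$ elsewhere. Then $x^*=(1-|S|/N)b$, and the factor is at least $1/2$. Resolve ties by agent indices, so that every reading has entries $\pm1$. We claim that, for every protocol, some choice of the $v_j$ gives an ultimate error of at least
\begin{equation}\label{eq-low}
\tfrac12\,2^{-\kappa J}\,\mathrm{GM}(\Phi).
\end{equation}

To prove this, draw the $v_j$ independently and uniformly from the unit ball. The data in $S$ are fixed. Hence the states in $S$ up to sample $l_1J$ are determined by at most $n\kappa Jl_1$ bits read across the cut.

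Fix $l_0<l_1$ and condition on the $v_j$ with $j\notin(l_0,l_1]$. The vector $[b(lJh)]_{l_0<l\le l_1}$ is an affine image of the remaining $v_j$. Its linear part is $[\psi(l-j)]\otimes I_n$, whose determinant is at least $\mathrm{GM}(\Phi)^{n(l_1-l_0)}$.

For each bit string, an error of at most $\varepsilon$ confines each $b(lJh)$ to a ball of radius $2\varepsilon$. So the probability that the error is at most $\varepsilon$ at all these instants is bounded by
\[
2^{n\kappa Jl_1}\big(2\varepsilon/\mathrm{GM}(\Phi)\big)^{n(l_1-l_0)} .
\]
If $\varepsilon$ is below \eqref{eq-low}, this tends to zero as $l_1\to\infty$. A countable union over $l_0$ and rational $\varepsilon$ proves the claim.

\emph{The uniform bound.} Take $\Phi=\frac{A'}3\cos(\omega/2)$, for which $\mathrm{GM}(\Phi)=A'/6$. Since $\pi^r(3/2+r/\pi)\le\frac32\,4^r$, equations \eqref{eq-der} and \eqref{eq-low} give
\begin{equation}\label{eq-band}
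\|b^{(r)}\|\le A'\Big(\frac4{Jh}\Big)^r\ \text{ for all }r,\qquad\text{error}\ge\frac{A'}{12}\,2^{-\kappa J}.
\end{equation}
With $J=r$ and $A'=M(rh/4)^r$, we obtain $\mathsf E_r\ge\frac M{12}(2^{-\kappa}rh/4)^r\ge r!M(ch)^r$.

\emph{The asymptotic bound.} We have $\mathrm{GM}(1/|\omega|)=e/\pi$. Given $\epsilon\in(0,1)$, choose an even $C^1$ function $w$ with $0\le w\le1/|\omega|$, $w(\pm\pi)=0$ and $\mathrm{GM}(w)\ge(1-\epsilon)e/\pi$. By \eqref{eq-der}, the choice $\Phi=M(Jh)^rw^r/(C_wr)$ makes $\bm b$ $(r,M)$-smooth, where $C_w$ depends only on $w$. With $J=\lceil r/(\kappa\ln2)\rceil$, \eqref{eq-low} gives
\[
\mathsf E_r\ge\frac{2^{-\kappa}M}{2C_wr}\Big(\frac{(1-\epsilon)rh}{\kappa\pi\ln2}\Big)^r .
\]
This proves Theorem \ref{thm-low}.

\emph{Corollary \ref{cor-gevrey}.} For the upper bound, use Theorem \ref{thm-up} with $r=\lfloor(\tau/(eph))^{1/(\chi+1)}\rfloor$. The error is at most $A(r^{\chi+1}ph/\tau)^r\le Ae^{-r}$.

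For the lower bound, let $z=(\tau/h)^{1/(\chi+1)}$, and use \eqref{eq-band} with $J=\lceil4z\rceil$ and $A'=Ae^{-\chi z}$. Then $\|b^{(r)}\|\le A(z^re^{-z})^\chi\tau^{-r}\le A(r!)^\chi\tau^{-r}$ for all $r$. The error is at least $Ae^{-O(z)}$.

\subsection*{F. Proof of Theorem \ref{thm-sharp}}
Only the upper bound is needed, since a bridge gives $\kappa=1$ in Theorem \ref{thm-low}. The coordinates are treated separately, so let $n=1$. Fix a rooted spanning tree of depth $D$ and a small $\epsilon\in(0,1/4)$, and put $\varrho=1/2+\epsilon$. The symbols $K,W,c,m$ are defined anew in this proof. Constants $C$ may depend on the graph and on $\epsilon$, but not on $r$, $M$ or $h$.

\emph{Step 1: exchanging integers.} Consider a frame of $K$ samples, and put $W=\epsilon^D\varrho^{-K}/5$. Each agent holds an integer $w_i$ with $|w_i|\le W$; the root holds $w_o$. Suppose that all agents know a reference $\hat x^k$ and a scale $\eta>0$. Agent $i$ takes the state $x_i^k=\hat x^k+\eta z_i^k$, where $z_i^0=w_i$ and $k$ is counted within the frame. The root keeps its offset fixed. An agent $i$ at depth $d$ with parent $j$ uses
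\[
z_i^{k+1}=z_i^k-\tfrac12E_d^ks_{ij}^k,\qquad E_d^k=2W\epsilon^{-d}\varrho^k .
\]

We claim that $|z_i^k-w_o|\le E_d^k$. This holds for $k=0$. By induction, the parent is within $\epsilon E_d^k$ of $w_o$. If $|z_i^k-w_o|>\epsilon E_d^k$, the step points towards $w_o$, and the new distance is at most $E_d^k/2$. Otherwise the new distance is at most $\varrho E_d^k$. This proves the claim.

Since $E_D^K=2/5$, every agent finds $w_o$ by rounding $z_i^K$. The parent of $i$ knows $z_i^K-w_i$ from the shared readings, so it also finds $w_i$. Thus one frame delivers the root's integer to everyone and each other integer to the parent. Throughout, $|z_i^k|\le2^K$.

\emph{Step 2: the filter.} Let $c_0$ be the mean of $\ell(\omega)=\ln\max\{|1-e^{\mathrm i\omega}|,\epsilon\}$ over $[-\pi,\pi]$. Since $\ln|1-e^{\mathrm i\omega}|$ has mean zero, $c_0>0$ and $c_0/\epsilon\to1/\pi$ as $\epsilon\to0$. Put $c=(1+\epsilon)c_0<1$.

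Approximate $c_0-\ell$ uniformly within $\epsilon c_0/2$ by a cosine polynomial of mean zero. This polynomial is $\mathrm{Re}\,G(e^{\mathrm i\omega})$ for a real polynomial $G$ with $G(0)=0$. Let $F$ be a Taylor polynomial of $e^G$ of sufficiently high degree. Then $F(0)=1$, $F$ has no zeros in the closed unit disc, and $|F(e^{\mathrm i\omega})|\le e^{c-\ell(\omega)}$.

Put $Q(z)=(1-z)F(z)$, $P=Q^r$ and $m=\deg P$. On the unit circle, $|Q|\le e^c$ and $|F|\le e^c/\epsilon$. By \eqref{eq-wiener}, the coefficient sequences satisfy
\[
\|P\|_1\le Cre^{rc},\qquad\|F^r\|_1\le Cre^{rc}\epsilon^{-r}.
\]
The function $c-\ln|Q|$ is nonnegative and harmonic in the open disc, and it equals $c$ at $0$. Harnack's inequality gives $-\ln|Q|\le c(\coth(\sqrt c/2)-1)\le2\sqrt c$ on $|z|=e^{-\sqrt c}$. Hence the Taylor coefficients of $1/P$ satisfy
\begin{equation}\label{eq-inv}
|(1/P)_j|\le e^{(2r+j)\sqrt c}.
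\end{equation}
Choose
\[
K=\Big\lceil\frac{(1+\epsilon)rc}{\ln(1/\varrho)}\Big\rceil,\qquad\eta=M\Big(\frac{Kh}\epsilon\Big)^r .
\]

\emph{Step 3: coding the subtree sums.} Let $Y_i^l$ be the sum of $b_j(lKh)$ over the subtree of $i$. Its $r$th differences are at most $NM(Kh)^r$. Since $P=(1-z)^rF^r$,
\begin{equation}\label{eq-PY}
|(P*Y_i)^l|\le Cre^{rc}\eta,\qquad l\ge m .
\end{equation}

From its first $r$ samples and $M$, each agent computes an integer $A_i$ with $|b_i(t)|\le A_i(1+t)^r$ for all $t\ge0$. For large $r$ we have $W\ge2$. Step 1 then lets the agents pass subtree maxima upward in unary, after which the root broadcasts $\max_iA_i$. They can thus agree on a starting index $l_0\ge m$ and on step sizes $\eta_l=\max\{\eta,\eta'2^{-l/m}\}$. Here $\eta'$ is chosen so large that $|Y_i^l|\le N\eta_l$ for $0\le l<l_0$.

Put $\hat Y_i^l=0$ for $l<l_0$. For $l\ge l_0$, put
\[
\hat Y_i^l=-\sum_{j=1}^mP_j\hat Y_i^{l-j}+\eta_lw_i^l ,
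\]
where the integer $w_i^l$ makes $\hat Y_i^l$ closest to $b_i(lKh)+\sum_{j\text{ child of }i}\hat Y_j^l$. Then $|\hat Y_i^l-Y_i^l|\le N\eta_l$. By \eqref{eq-PY},
\[
|w_i^l|\le\frac{|(P*Y_i)^l|}{\eta_l}+2N\|P\|_1\le Cre^{rc}\le W
\]
for large $r$. An agent at depth $d$ sends $w_i^l$ in frame $l+D-d+1$, when it has received the integers of its children. Consequently, during frame $l+D+2$, all agents know the root's sequence $\hat Y$ up to index $l$. The reference is $\hat x=0$ until this sequence is available.

\emph{Step 4: the common reference.} During frame $l+D+2$, extend $\hat Y$ beyond $l$ by requiring $(P*\hat Y)^j=0$ for $j>l$. Take $l$ so large that $\eta_{l-m}=\eta$. Split $\hat Y-Y$ into $e_-$, supported on indices at most $l$, and $e_+$, supported on indices above $l$. For $j>l$,
\[
|(P*e_+)^j|=|(P*Y)^j+(P*e_-)^j|\le Cre^{rc}\eta .
\]
Convolving with the coefficients of $1/P$ and using \eqref{eq-inv}, we get
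\[
|\hat Y^j-Y^j|\le Cr^2e^{4r\sqrt c}\eta\qquad\text{for }|j-(l+D+2)|\le r .
\]

Let $N\hat x^k$ be the value at $t_k$ of the polynomial that interpolates $\hat Y$ at these $2r+1$ indices. In units of frames, the nodes are $-r,\dots,r$ and the evaluation point lies in $[0,1)$. So the Lagrange weight of node $j$ is at most
\[
\frac{r!\,(r+1)!}{(r+j)!\,(r-j)!}\le r+1
\]
in absolute value. On the same range, $\sum_ib_i$ differs from its Taylor polynomial of degree $r-1$ by at most $NM(rKh)^r/r!\le N\eta$. The interpolation reproduces that polynomial. Adding the offsets of Step 1 gives
\[
\mathsf E_r\le C\big(r^4e^{4r\sqrt c}+2^K\big)\,\eta .
\]
Therefore
\[
\limsup_{r\to\infty}\frac{(\mathsf E_r/M)^{1/r}}{rh}\le e^{O(\sqrt\epsilon)}\,\frac{(1+\epsilon)c}{\epsilon\ln(1/\varrho)} .
\]
The right-hand side tends to $1/(\pi\ln2)$ as $\epsilon\to0$.

\end{document}
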